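# A Rank-One Metric That Improves the Dimension Scaling of Manifold Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

On product targets in dimension $d$, leapfrog Hamiltonian Monte Carlo needs a step size of order $d^{-1/4}$. This exponent is usually attributed to the order of the integrator. We show that in Riemannian manifold Hamiltonian Monte Carlo (RMHMC) it also depends on the metric. Making the particle 50% heavier in the direction of the force cancels the dominant part of the shadow Hamiltonian correction of the generalized leapfrog integrator. For smooth targets with a dimension-free Poincaré constant and summable interactions, RMHMC with this metric and exact implicit solves has acceptance rate tending to one at step size $d^{-1/8}$, up to logarithms. From a warm start it mixes in $\tilde O(d^{1/8})$ integrator steps. The step-size exponent is sharp: on every non-Gaussian i.i.d. target of this kind, no metric in a broad diagonal-plus-low-rank class does better, and the diagonal metrics in that class cannot improve on $1/4$.

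## 1 Introduction

Hamiltonian Monte Carlo (HMC; Duane et al., 1987) owes much of its reputation to its behaviour in high dimensions. For product targets, the leapfrog integrator keeps a non-vanishing acceptance rate with about $d^{1/4}$ steps per trajectory (Beskos et al., 2013). Chen & Gatmiry (2023) turned this scaling into a warm-start mixing bound, and the same exponent appears in the recent guarantees of Zhang et al. (2026) and Oberdörster (2026). Better exponents have been obtained by changing how the dynamics are simulated (Mangoubi & Smith, 2017; Lee et al., 2018; Chen et al., 2026; Dobson et al., 2026).

Two other ideas keep a second-order integrator. Riemannian manifold HMC (RMHMC; Girolami & Calderhead, 2011) lets the mass matrix depend on position. Shadow HMC (Izaguirre & Hampton, 2004) targets a modified energy that the integrator conserves more accurately, and then reweights the samples. Van der Heide et al. (2021) combined the two. They computed the fourth-order shadow Hamiltonian of the generalized leapfrog integrator, with the aim of carrying RMHMC to higher dimensions. However, reweighting only moves the integrator's error from the acceptance step into the weights; see Sivak et al. (2013) for a related scaling argument.

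We use their formula in a different way, as an equation for the metric. It contains a mixed-derivative term with no Euclidean counterpart, and one can ask for a metric that makes its terms cancel. For a target $\pi\propto e^{-U}$, such a metric is

$$G_*(\theta)=I+\frac12\,\frac{\nabla U(\theta)\nabla U(\theta)^\top}{|\nabla U(\theta)|^2}.\tag{1}$$

It has no tuning parameter, does not depend on the step size, and has constant determinant.

The closest earlier construction is the graph, or Monge, metric $I+\alpha^2\nabla U\nabla U^\top$ (Betancourt & Stein, 2011; Hartmann et al., 2022). Like other structured metrics (e.g. Luu et al., 2026), it was proposed as an inexpensive way to adapt to curvature. We know of no earlier result in which a metric improves the step-size exponent on well-conditioned targets.

**Contributions.** Under the conditions on the target given in Assumption 1, we prove the following.

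I. With the metric (1), the leading shadow correction is polylogarithmic in $d$ with high probability (Theorem 1).

II. RMHMC with this metric, the generalized leapfrog integrator solved exactly, and the usual Metropolis step mixes from a warm start in $\tilde O(d^{1/8})$ steps. Neither convexity nor product structure is needed (Theorem 2).

III. On every non-Gaussian i.i.d. target, the acceptance rate tends to zero at step size $d^{-\gamma}$, $0<\gamma<1/8$, for all metrics in a diagonal-plus-low-rank class that contains (1). For its diagonal members this holds for $0<\gamma<1/4$ (Theorem 3).

## 2 Manifold Hamiltonian Monte Carlo

### 2.1 The Sampler

Given a positive-definite metric $G(\theta)$ on $\mathbb R^d$, write $z=(\theta,p)$ and

$$H(z)=U(\theta)+\tfrac12\log\det G(\theta)+\tfrac12p^\top G(\theta)^{-1}p .$$

The probability measure $\mu\propto e^{-H}$ has position marginal $\pi$. With subscripts denoting derivatives, a generalized leapfrog step $\Phi_h(\theta,p)=(\theta',p')$ is

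$$q=p-\tfrac h2H_\theta(\theta,q),\qquad \theta'=\theta+\tfrac h2\big[H_p(\theta,q)+H_p(\theta',q)\big],\qquad p'=q-\tfrac h2H_\theta(\theta',q).\tag{2}$$

The implicit equations are solved by fixed-point iteration from $p$ and $\theta$, which we assume is run to convergence. We include a reversibility check, as in Lelièvre et al. (2023). A step is *defined* if the iteration converges to a nondegenerate solution and the same procedure takes $(\theta',-p')$ back to $(\theta,-p)$. Where it is defined, $\Phi_h$ is injective and preserves volume. The following chain is therefore reversible with respect to $\pi$.

> **Algorithm 1: One RMHMC iteration**
>
> **Input:** position $\theta$, metric $G$, step size $h$. Set $L=\lceil 1/h\rceil$.
> 1. Draw $p\sim\mathcal N(0,G(\theta))$, and draw $n$ uniformly from $\{1,\dots,L\}$.
> 2. Set $z_0=(\theta,p)$ and compute $z_n=\Phi_h^n(z_0)$. If a step is undefined, return $\theta$.
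> 3. With probability $\alpha_n=\min\{1,e^{H(z_0)-H(z_n)}\}$, return the position of $z_n$. Otherwise return $\theta$.

We set $\alpha_n=0$ when a step is undefined. The *acceptance rate* is the mean of $\alpha_n$ over $n$ and $z_0\sim\mu$. The *lazy* chain skips each iteration with probability $1/2$.

### 2.2 Shadow Hamiltonians

The scheme (2) is a symmetric, symplectic, partitioned Runge–Kutta method. We use the following standard consequence (Hairer, 1994; Hairer et al., 2006, Chapter IX). There are functions $H_2,H_4,\dots$ such that, for each $m$,

$$\mathcal H_h=H+\sum_{j=1}^mh^{2j}H_{2j}\quad\text{satisfies}\quad \mathcal H_h\circ\Phi_h-\mathcal H_h=O(h^{2m+3})\quad (h\to0).\tag{3}$$

Each $H_{2j}$ is a linear combination of *tree contractions* of $H$, with coefficients independent of $H$ and $d$. A tree contraction places a derivative tensor at each vertex of a tree with at least one edge, and sums over one pair of indices for each edge. The first correction is (van der Heide et al., 2021, Theorem 1)

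$$12H_2=H_{\theta\theta}[H_p,H_p]-\tfrac12H_{pp}[H_\theta,H_\theta]+\sum_{i,j}H_{\theta_i}H_{p_i\theta_j}H_{p_j}.\tag{4}$$

### 2.3 The Class of Targets

Fix weights $\omega_1,\dots,\omega_d\ge1$. For a tensor $T$ of order $k\ge1$, let $\|T\|$ be the largest value of

$$\omega_i^{-1}\sum_{j_2,\dots,j_k}|T_{ij_2\dots j_k}|\,\omega_{j_2}\cdots\omega_{j_k}$$

over all $i$ and all choices of the slot that holds $i$. With unit weights this is the largest absolute row sum. We write $|\cdot|$ for Euclidean and Frobenius norms.

**Assumption 1.** *The potential $U$ is smooth, and there are constants $M,M_2,M_3,\dots\ge1$, independent of $d$, such that:*

*(i) $\operatorname{Var}_\pi\varphi\le M\,\mathbb E_\pi|\nabla\varphi|^2$ for all smooth $\varphi$;*

*(ii) $\sum_i\omega_i^2\le Md$, and $\sup_\theta\|\nabla^kU(\theta)\|\le M_k$ for every $k\ge2$.*

Examples are given in Section 4. Throughout, $\ell=\log d$. We write $A\lesssim A'$, or $A=\tilde O(A')$, if $|A|\le\ell^CA'$ for all $d\ge d_0$. Here $C$ and $d_0$ depend only on the constants in Assumption 1 and on fixed parameters, such as the order of a derivative.

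## 3 The Rank-One Metric

### 3.1 Cancellation in the Shadow Hamiltonian

Put

$$g=\nabla U,\qquad B=\nabla^2U,\qquad s=|g|^2,\qquad X=p^\top Bp,\qquad\tau=\frac{g\cdot p}{s}.$$

Let $\hat g=g/|g|$, taken to be a fixed unit vector where $g=0$. For $\beta>-1$, consider the metric with inverse $I+\beta\hat g\hat g^\top$. Up to a constant, its Hamiltonian is

$$H=U+\frac12|p|^2+\frac\beta2\,(\hat g\cdot p)^2.\tag{5}$$

The metric $G_*$ corresponds to $\beta=-1/3$. Since $H_p=p+\beta\tau g$ and $H_\theta=g+\beta\tau B(p-\tau g)$, a fixed-point iteration costs at most one gradient, one Hessian–vector product and $O(d)$ further operations.

**Theorem 1.** *For the Hamiltonian (5), wherever $g\neq0$,*

$$12H_2=(1+3\beta)\Big(X-\frac s2\Big)+\beta\,\frac{(X-s)^2}{s}+\tau R,\tag{6}$$

*where $R$ is smooth and odd in $p$. If $\beta=-1/3$ and Assumption 1 holds, then for each fixed $b\ge1$ we have $|H_2|\lesssim1$ outside a set of $\mu$-measure at most $d^{-b}$.*

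The first term in (6) is the Euclidean correction multiplied by $1+3\beta$. Once it is removed, each remaining term is a product of two centred quantities of size $\sqrt d$, divided by $s\asymp d$.

The following picture is not used in the proofs, but it explains how a rank-one change can matter. At equilibrium, $\hat g\cdot p$ is of order one. The integrator, however, evaluates $H$ at the staggered points $(\theta,q)$ and $(\theta',q)$, where $\hat g\cdot q\approx\mp h|g|/2$ is of order $h\sqrt d$. There the extra term in (5) acts on all coordinates at once. At $\beta=-1/3$ it imitates the modified potential and change of variables of Takahashi & Imada (1984) and Rowlands (1991).

Theorem 1 also controls the weights of the shadow sampler of van der Heide et al. (2021), which are $w=\exp\max\{h^2H_2+c,0\}$ for a constant $c$. With $G_*$ and $h=d^{-\gamma}$, $\gamma>0$, they equal $e^{\max\{c,0\}}(1+\tilde O(h^2))$ outside the exceptional set. Since $w\ge1$, that set also has probability $O(d^{-b})$ under the shadow density.

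### 3.2 Acceptance and Mixing

The main result needs no reweighting.

**Theorem 2.** *Let Assumption 1 hold, let $G=G_*$, and fix an integer $b\ge1$. There are $C\geq 1$ and $d_0$ such that the following hold for $d\ge d_0$.*

*(i) Let $0<h\le d^{-1/8}\ell^{-C}$ and $z_0\sim\mu$. With probability at least $1-d^{-b}$, the first $d^b$ steps are defined and*

$$\max_{n\le d^b}|H(z_n)-H(z_0)|\le\ell^C\big(h^2+h^4\sqrt d\big).$$

*(ii) Let $h=d^{-1/8}\ell^{-C}$. The acceptance rate of Algorithm 1 tends to one as $d\to\infty$. Started from any law with density at most $d^b$ with respect to $\pi$, the lazy chain is within $d^{-b}$ of $\pi$ in $\chi^2$-divergence after $\lceil\ell^C\rceil$ iterations. This takes $\tilde O(d^{1/8})$ integrator steps in total.*

The energy error is still of second order in $h$, but its second-order part no longer carries a factor $\sqrt d$. There is no conflict with Beskos et al. (2013), whose integrators act on each coordinate separately.

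### 3.3 Sharpness of the Exponent

It is natural to try to cancel $H_4$ with further low-rank terms. We show that this cannot improve the exponent.

Let $U(\theta)=\sum_iu(\theta_i)$, where $e^{-u}$ is a fixed probability density that satisfies a Poincaré inequality, and $u^{(k)}$ is bounded for every $k\ge2$. Assumption 1 then holds with unit weights. Let $\mathcal P$ be the class of smooth functions that, together with all their derivatives, grow at most polynomially. Write $\langle\varphi\rangle=d^{-1}\sum_i\varphi(\theta_i,p_i)$.

Call a metric *diagonal-plus-low-rank* if

$$\big(G(\theta)^{-1}\big)_{ij}=a(\theta_i)\,\delta_{ij}+\frac1d\,\xi(\theta_i)^\top\Lambda(\langle\xi\rangle)\,\xi(\theta_j),\tag{7}$$

with the following ingredients, none of which depends on $d$.

- The function $a\in\mathcal P$ lies between two positive constants.
- The map $\xi:\mathbb R\to\mathbb R^r$ has components in $\mathcal P$, and $r$ is arbitrary.
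- The symmetric matrix function $\Lambda$ is smooth near $\mathbb E\xi$, and $I+\Gamma^{1/2}\Lambda(\mathbb E\xi)\Gamma^{1/2}$ is positive definite, where $\Gamma=\mathbb E[\xi\xi^\top/a]$. Expectations are under $e^{-u}$.

We require (7) only when $(\langle\xi\rangle,\langle\xi\xi^\top/a\rangle)$ lies in a fixed neighbourhood of $(\mathbb E\xi,\Gamma)$.

The class contains $G_*$, with $a=1$, $\xi=(u',u'^2)$ and $\Lambda(y)=\operatorname{diag}(-1/(3y_2),0)$. It also contains the Euclidean metric, the SoftAbs metric (Betancourt, 2013), the Hessian metric when $u$ is strongly convex, and the Monge metric with $\alpha^2\propto1/d$.

**Theorem 3.** *Let $u$ be as above and not quadratic. For every metric of the form (7) and every $\gamma\in(0,1/8)$, the acceptance rate of Algorithm 1 with $h=d^{-\gamma}$ tends to zero. If $\Lambda\equiv0$, or if $a$ is not constant, the same holds for every $\gamma\in(0,1/4)$.*

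For each of these targets, $G_*$ therefore attains the best step-size exponent in the class. All three theorems are proved in the supplementary material.

## 4 Examples

Each model below satisfies Assumption 1(ii) when its component functions have uniformly bounded derivatives of each order $k\ge2$. Theorem 2 then applies whenever the Poincaré constant is bounded, for instance under uniform strong convexity.

**Markov random fields.** Take $U=\sum_if_i(\theta_i)+\sum_{i\sim j}f_{ij}(\theta_i,\theta_j)$ on a graph of bounded degree. Each row of $\nabla^kU$ has boundedly many nonzero entries, so unit weights suffice.

**Mean-field models.** Take $U=\sum_if_i(\theta_i)+d^{-1}\sum_{i,j}f_{ij}(\theta_i,\theta_j)$. Each coordinate enters $O(d)$ interaction terms of size $O(1/d)$, so unit weights again suffice.

**Hierarchical models.** Take $U=\sum_{i<d}f_i(\theta_i,\theta_d/\sqrt d)$, where $\theta_d$ is a shared parameter rescaled by $\sqrt d$. Choose $\omega_d=\sqrt d$ and all other weights equal to one. In a summed slot, the weight $\omega_d$ cancels the factor $d^{-1/2}$ from differentiating in $\theta_d$. The row of $\theta_d$ then sums to $O(\sqrt d)=O(\omega_d)$, and every other row to $O(1)$.

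## 5 Conclusion

The order of the integrator does not determine the dimension scaling of RMHMC. Under Assumption 1, a fixed rank-one metric gives the generalized leapfrog integrator the exponent usually associated with fourth-order methods. On non-Gaussian i.i.d. targets, that exponent is optimal among the metrics (7).

These results are asymptotic and assume exact implicit solves. We do not claim an advantage over higher-order integrators. The mixing bound needs a warm start, whose cost is a separate question (Zhang et al., 2026). Theorem 3 does not cover metrics outside the class (7).

---

# Supplementary Material

In Sections A–C, Assumption 1 holds and $d$ is large. Except in the derivation of (6), we take $\beta=-1/3$.

## A Preliminary Estimates

### A.1 Tensor Norms

On phase space, give both $\theta_i$ and $p_i$ the weight $\omega_i$. The squared weights then sum to at most $2Md$. We use three properties of $\|\cdot\|$.

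**(N1)** Contracting $S$ and $T$ over one pair of slots gives a tensor of norm at most $\|S\|\|T\|$, provided that a free slot remains. If both are vectors, then $|S\cdot T|\le2Md\|S\|\|T\|$.

**(N2)** $\|S\otimes T\|\le2Md\|S\|\|T\|$.

**(N3)** A matrix $T$ has operator norm at most $\|T\|$. If $T$ has order three and $e$ is a vector, then $|T[e]|\le\|T\|\,|e|$.

The first two follow by summing over the indices of one tensor at a time. The matrix bound is Schur's test. For the last bound, note that $\sum_k|T_{ijk}|\omega_k\le\|T\|\omega_i\omega_j$, because $\omega_j\ge1$. The Cauchy–Schwarz inequality then gives

$$\sum_{i,j}\Big(\sum_kT_{ijk}e_k\Big)^2\le\|T\|\sum_k\frac{e_k^2}{\omega_k}\sum_{i,j}|T_{ijk}|\omega_i\omega_j\le\|T\|^2|e|^2 .$$

### A.2 Regular Functions

For $1\le j\le5$, define

$$\Omega_j=\Big\{z:\ \|p\|<j\ell^2,\quad\|g\|<j\ell^2,\quad|g|>\tfrac1{2j}\sqrt{d/M}\Big\}.$$

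Let $\rho=1/(40MM_2)$. Moving $\theta$ by at most $\rho$ in $\|\cdot\|$ changes $g$ by at most $M_2\rho$ in $\|\cdot\|$, and hence by at most $M_2\rho\sqrt{Md}$ in $|\cdot|$. So for $j\le4$, the $\|\cdot\|$-ball of radius $\rho$ about a point of $\Omega_j$ lies in $\Omega_{j+1}$.

Call a smooth function $f$ on $\Omega_5$ *regular* if $\sup_{\Omega_5}\|\nabla^kf\|\lesssim1$ for each $k\ge1$. Call it *extensive* if, in addition, $\sup_{\Omega_5}|f|\lesssim d$.

**Lemma 1.** *A tree contraction of regular functions is extensive. If $f_1,\dots,f_m$ are extensive, then so is $d$ times any fixed polynomial in $f_1/d,\dots,f_m/d$ and $d/s$. Consequently, $H$ is regular and every $H_{2j}$, $j\ge1$, is extensive.*

*Proof.* The $k$-th derivative of a tree contraction is a finite sum of tree contractions with $k$ free slots. The first claim therefore follows from (N1).

The functions $U$ and $|p|^2/2$ are regular, so $s$, $X$ and $N=g\cdot p$ are extensive. Also, $s/d\ge1/(100M)$ on $\Omega_5$. In the second claim, each derivative is thus a finite sum of terms $\tilde O(1)\,d^{1-i}\,T_1\otimes\dots\otimes T_i$, where each factor is a derivative of an extensive function. These terms have norm $\tilde O(1)$ by (N2).

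The last claim follows from $H=U+|p|^2/2+\beta N^2/(2s)$ and Section 2.2. ∎

### A.3 Concentration

Let $\mu_0=\pi\otimes\mathcal N(0,I)$, with expectation $\mathbb E_0$. This measure has Poincaré constant at most $M$. The density

$$\frac{d\mu}{d\mu_0}=\sqrt{2/3}\;e^{(\hat g\cdot p)^2/6}$$

has second moment $2/\sqrt3$ under $\mu_0$. Hence, for every event $A$,

$$\sqrt{2/3}\,\mu_0(A)\le\mu(A)\le2\mu_0(A)^{1/2}.\tag{8}$$

The three functions that define $\Omega_j$ are $M_2$-Lipschitz in the Euclidean norm. By mollifying a Lipschitz cutoff, we obtain a smooth $\chi:\mathbb R^{2d}\to[0,1]$ that is even in $p$, equals one on $\Omega_1$, is supported in $\Omega_2$, and satisfies $|\nabla\chi|\lesssim1$.

**Lemma 2.** *We have $\mu_0(\Omega_1^c)\le e^{-\ell^3}$. If $f$ is extensive and $b$ is fixed, then $|f-\mathbb E_0[\chi f]|\lesssim\sqrt d$ on a subset of $\Omega_1$ of $\mu$-measure at least $1-d^{-b}$.*

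*Proof.* Under a Poincaré inequality, Lipschitz functions concentrate exponentially (Gromov & Milman, 1983). In particular, $\pi$ has all moments, which justifies the integrations by parts below.

Taylor's theorem gives $U(\theta)-U(\theta-te_i)\ge tg_i-M_2t^2/2$. Exponentiating and integrating against $\pi$ yields $\mathbb E_\pi e^{tg_i}\le e^{M_2t^2/2}$. Thus the first two conditions of $\Omega_1$ fail with probability at most $4d\,e^{-\ell^4/(2M_2)}$.

Next, $\mathbb E_\pi[g_i(\theta_i-\mathbb E_\pi\theta_i)]=1$ and $\operatorname{Var}_\pi\theta_i\le M$, so $\mathbb E_\pi|g|^2\ge d/M$. Since $|g|$ is $M_2$-Lipschitz, the third condition fails with probability $O(e^{-c\sqrt d})$ for some $c>0$. This proves the first claim.

The Poincaré inequality also implies

$$\|F-\mathbb E_0F\|_{L^k(\mu_0)}\le c_0k\sqrt M\,\big\||\nabla F|\big\|_{L^k(\mu_0)}\qquad(k\ge2),$$

with a universal constant $c_0$ (Milman, 2009, Section 2). Take $F=\chi f$ and $k=\ell$. We have $|\chi\nabla f|\lesssim\sqrt d$, and $f\nabla\chi$ has $L^\ell$ norm $\tilde O(de^{-\ell^2})$. The right-hand side is therefore $\tilde O(\sqrt d)$.

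By Markov's inequality, $|F-\mathbb E_0F|$ exceeds $e^{2b+2}$ times this bound with $\mu_0$-probability at most $d^{-2b-2}$. Now intersect with $\Omega_1$ and apply (8). ∎

### A.4 One Integrator Step

Let $J$ be the canonical symplectic matrix, so that Hamilton's equations read $\dot z=J\nabla H$.

**Lemma 3.** *There is $\kappa$ such that, for $0\le h\le\ell^{-\kappa}$, the step $\Phi_h$ is defined and smooth on $\Omega_3$. On that set,*

$$\|\Phi_h(z)-z\|\lesssim h,\qquad\|\nabla\Phi_h-I-hJ\nabla^2H\|\lesssim h^2,\qquad\|\nabla^2\Phi_h\|\lesssim h.\tag{9}$$

*For regular $f$ and fixed $j,m\ge1$, we also have*

$$|\partial_h^j(f\circ\Phi_h)|\lesssim d,\qquad|\mathcal H_h\circ\Phi_h-\mathcal H_h|\lesssim d\,h^{2m+3}.\tag{10}$$

*Proof.* Let $z\in\Omega_4$. Since $H$ is regular, each fixed-point map in (2) sends the ball of radius $\rho$ into a concentric ball of radius $\tilde O(h)$, and has Lipschitz constant $\tilde O(h)$. For large $\kappa$, both iterations converge to solutions that are nondegenerate and unique in these balls. If $z\in\Omega_3$, the reversed step starts in $\Omega_4$, so the reversibility check succeeds by uniqueness.

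Now differentiate (2) implicitly. For $j+k\ge1$, the tensor $\partial_h^j\nabla^k\Phi_h$ is a finite sum of tree contractions with at least one free slot, multiplied by nonnegative powers of $h$. Their factors are derivatives of $H$ and inverses of matrices $I+\tilde O(h)$. The inverses have norm at most two, by the Neumann series. Hence $\|\partial_h^j\nabla^k\Phi_h\|\lesssim1$, and Taylor's theorem in $h$ gives (9).

The chain rule and (N1) give the first bound in (10). For the second, the Taylor coefficients through order $2m+2$ vanish by (3). The derivative of order $2m+3$ is $\tilde O(d)$, by the first bound and Lemma 1. ∎

## B Proof of Theorem 1

Write $H=H_{\mathrm E}+\beta N^2/(2s)$, with $H_{\mathrm E}=U+|p|^2/2$ and $N=g\cdot p$. Differentiation gives

$$\nabla H=\nabla H_{\mathrm E}+\beta\tau\nabla N-\tfrac\beta2\tau^2\nabla s,$$

$$\nabla^2H=\nabla^2H_{\mathrm E}+\beta\tau\nabla^2N-\tfrac\beta2\tau^2\nabla^2s+\frac\beta s(\nabla N-\tau\nabla s)^{\otimes2}.$$

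Substituting into (4) expresses $12H_2$ as a polynomial $\sum_kR_k\tau^k$. Each $R_k$ is a linear combination of tree contractions of $H_{\mathrm E},N,s$, and of products of two such contractions divided by $s$. By Lemma 1, $R=\sum_{k\ge1}R_k\tau^{k-1}$ is extensive.

To compute $R_0$, set $\tau=0$ in the two displays. Since $\nabla H_{\mathrm E}=(g,p)$ and $\nabla N=(Bp,g)$, the three terms of (4) become

$$X+\beta\frac{X^2}{s},\qquad-\frac{1+\beta}{2}\,s,\qquad\beta X .$$

Using $X^2/s=2X-s+(X-s)^2/s$, their sum is

$$R_0=(1+3\beta)\Big(X-\frac s2\Big)+\beta\frac{(X-s)^2}{s}.$$

This proves (6). Both $H_2$ and $R_0$ are even in $p$, while $\tau$ is odd, so $R$ is odd.

Now let $\beta=-1/3$, so that

$$12H_2=\frac{NR-\tfrac13(X-s)^2}{s}.$$

By oddness, $\mathbb E_0[\chi N]=\mathbb E_0[\chi R]=0$. Integration by parts gives $\mathbb E_0X=\mathbb E_\pi\operatorname{tr}B=\mathbb E_\pi s$. Since $X-s$ has $L^2(\mu_0)$ norm $O(d)$,

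$$|\mathbb E_0[\chi(X-s)]|=|\mathbb E_0[(1-\chi)(X-s)]|=O(de^{-\ell^3/2}).$$

By Lemma 2, all three of $N$, $R$ and $X-s$ are $\tilde O(\sqrt d)$ on a subset of $\Omega_1$ of $\mu$-measure at least $1-d^{-b}$. There $s\ge d/(4M)$, and so $|H_2|\lesssim1$. ∎

## C Proof of Theorem 2

### C.1 The Energy Error

Theorem 1 applies at typical points, but the numerical trajectory does not preserve $\mu$. We use volume preservation to show that it nevertheless stays typical.

Take $m=4b+4$ in (3), so that $d^{b+1}h^{2m+3}\le h^2$ whenever $h\le d^{-1/8}$. By Theorem 1 and Lemma 2, there is a set $\mathcal T\subset\Omega_1$ with $\mu(\mathcal T^c)\le d^{-2b-2}$ on which

$$|H_2|\lesssim1,\qquad|H_{2j}-\mathbb E_0[\chi H_{2j}]|\lesssim\sqrt d\quad(2\le j\le m).$$

Interpolate the trajectory by the points

$$z_{n,i}=\Phi_{ih/d}(z_n),\qquad0\le n<d^b,\quad1\le i\le d,$$

so that $z_{n,d}=z_{n+1}$. List them in lexicographic order after $z_0$.

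Suppose that all listed points up to and including $z_{n,i}$ lie in $\mathcal T$. Apply (10) to the $n$ full steps, and then to the last step with $ih/d$ in place of $h$. The shadow terms telescope over the full steps, leaving

$$|H(z_{n,i})-H(z_0)|\lesssim h^2+h^4\sqrt d .\tag{11}$$

The implied logarithmic factor does not depend on $C$. Choose $C$ large enough that (11) gives the bound stated in (i). That bound is at most $\ell^Cd^{-1/4}+\ell^{-3C}$, which tends to zero.

Let $A_{n,i}$ be the event that $z_{n,i}$ is the first listed point outside $\mathcal T$. On this event, the preceding point has energy error at most one. By the first bound in (10), the energy changes by only $\tilde O(h)$ between consecutive points. Hence $H(z_{n,i})\le H(z_0)+2$ on $A_{n,i}$.

The map $z_0\mapsto z_{n,i}$ is injective and preserves volume, so $\mu(A_{n,i})\le e^2\mu(\mathcal T^c)$. The probability that any listed point leaves $\mathcal T$ is therefore at most $(1+e^2d^{b+1})d^{-2b-2}\le d^{-b}$. This proves (i). Since $L\le d$ in (ii), it also proves the claim about the acceptance rate.

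### C.2 Mixing

We compare the variance with the Dirichlet form through a smoothing estimate, in the spirit of Ledoux (1994). The integration by parts below is an infinitesimal form of the one-shot coupling used by Bou-Rabee & Eberle (2023).

**Short trajectories.** Let $T=\ell^{-\kappa'}$, and consider any $n$ with $T/2\le nh\le T$. For large $\kappa'$, (9) shows that an $n$-step trajectory from $z\in\Omega_2$ stays within distance $\tilde O(T)\le\rho$ of $z$. Along it, $\nabla^2H$ changes by $\tilde O(T)$. The chain rule and (N1) then give

$$\|\nabla\Phi_h^n-I-nhJ\nabla^2H(z)\|\lesssim T^2,\qquad\|\nabla^2\Phi_h^n\|\lesssim1,$$

with logarithmic factors independent of $\kappa'$.

Let $y(\theta,p)$ be the position component of $\Phi_h^n$. Then $\partial_py=nh\,(G_*^{-1}+\tilde O(T))$. Fix $\kappa'$ so large that the error term has operator norm at most $1/3$. Since $G_*^{-1}\succeq\frac23I$, the operator norm of $(\partial_py)^{-1}$ is at most $6/T\lesssim1$.

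For a unit vector $e$, put $W=(\partial_py)^{-1}(\partial_\theta y)e$. Then $|W|\lesssim1$. Differentiating this definition in $p$ gives

$$(\partial_py)\,\nabla_pW=\nabla^2y\,[(e,-W),(0,\cdot)].$$

By (N3), the Frobenius norm satisfies $|\nabla_pW|\lesssim1$.

**Smoothing.** Let $\mathbb E_p$ denote expectation over $p\sim\mathcal N(0,I)$. For a smooth function $\varphi$ that is bounded and has bounded gradient, define

$$Q\varphi(\theta)=\mathbb E_p[\chi\,\varphi(y)],\qquad D(\theta)=\mathbb E_p\big[1_{\Omega_2}(\varphi(y)-\varphi(\theta))^2\big],\qquad\epsilon(\theta)=\mathbb E_p1_{\Omega_1^c}.$$

Write $\partial_e$ for the derivative in $\theta$ along $e$. By the choice of $W$, we have $\partial_e(\varphi\circ y)=W\cdot\nabla_p(\varphi\circ y)$. With $Z=\chi W$, Gaussian integration by parts gives

$$\partial_eQ\varphi=\mathbb E_p[\varphi(y)S],\qquad S=\partial_e\chi+p\cdot Z-\operatorname{div}_pZ .$$

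The variable $p\cdot Z-\operatorname{div}_pZ$ has mean zero and second moment

$$\mathbb E_p\big[|Z|^2+\operatorname{tr}\big((\nabla_pZ)^2\big)\big]\le\mathbb E_p\big[|Z|^2+|\nabla_pZ|^2\big]\lesssim1 .$$

Also, $S$ vanishes outside $\Omega_2$, and $\partial_e\chi$ vanishes on $\Omega_1$. Split $\varphi(y)$ as $(\varphi(y)-\varphi(\theta))+\varphi(\theta)$, apply the Cauchy–Schwarz inequality, and take the supremum over $e$. This gives

$$|\nabla Q\varphi|^2\lesssim D+\|\varphi\|_\infty^2\,\epsilon .$$

Directly from the definition, we also have $|Q\varphi-\varphi|^2\le2D+2\|\varphi\|_\infty^2\epsilon$. The Poincaré inequality for $\pi$ now yields

$$\operatorname{Var}_\pi\varphi\le2\operatorname{Var}_\pi Q\varphi+2\,\mathbb E_\pi|Q\varphi-\varphi|^2\lesssim\mathbb E_\pi D+e^{-\ell^3}\|\varphi\|_\infty^2 .\tag{12}$$

**The Dirichlet form.** Algorithm 1 has Dirichlet form $\mathcal E=L^{-1}\sum_{n=1}^L\mathcal E_n$, where

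$$\mathcal E_n(\varphi)=\tfrac12\,\mathbb E_\mu\big[\alpha_n(\varphi(y)-\varphi(\theta))^2\big].$$

Enlarge $C$ so that (i) holds with $3b+1$ in place of $b$. Then $\alpha_n\ge1/2$ outside a set of $\mu$-measure at most $d^{-3b-1}$. By (8),

$$\mathbb E_\pi D\le\sqrt{3/2}\,\big(4\mathcal E_n(\varphi)+4d^{-3b-1}\|\varphi\|_\infty^2\big).$$

The values of $n$ under consideration form a fraction at least $T/4$ of $\{1,\dots,L\}$. Averaging (12) over them gives

$$\operatorname{Var}_\pi\varphi\le\ell^{C_1}\big(\mathcal E(\varphi)+d^{-3b-1}\|\varphi\|_\infty^2\big),\tag{13}$$

with $C_1$ independent of $C$. By approximation in $L^2(\pi)$, (13) holds for all bounded measurable $\varphi$.

Let $f_j$ be the density of the lazy chain with respect to $\pi$ after $j$ iterations. Its $\chi^2$-divergence from $\pi$ is $\operatorname{Var}_\pi f_j$, and reversibility gives $0\le f_j\le d^b$. The lazy kernel has spectrum in $[0,1]$ and Dirichlet form $\mathcal E/2$. Hence

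$$\operatorname{Var}_\pi f_{j+1}\le\operatorname{Var}_\pi f_j-\tfrac12\mathcal E(f_j)\le\big(1-\tfrac12\ell^{-C_1}\big)\operatorname{Var}_\pi f_j+\tfrac12d^{-b-1}.$$

Iterating gives $\operatorname{Var}_\pi f_j\le d^{2b}\exp(-j\ell^{-C_1}/2)+\ell^{C_1}d^{-b-1}$. This is at most $d^{-b}$ once $j\ge\ell^{C_1+2}$. Taking $C\ge C_1+2$ completes the proof, since each iteration uses at most $L=\tilde O(d^{1/8})$ steps. ∎

## D Proof of Theorem 3

We find an empirical average that drifts away from equilibrium under the integrator. We then show that this drift forces rejection.

### D.1 Reduction to One Coordinate

Put $V=u-\frac12\log a$ and $E(x,p)=\frac12a(x)p^2+V(x)$. Let $\nu\propto e^{-E}$ be the corresponding probability measure on $\mathbb R^2$. Where (7) holds, and up to a constant,

$$H=d\langle E\rangle+\frac d2\langle\xi p\rangle^\top\Lambda(\langle\xi\rangle)\langle\xi p\rangle-\frac12\log\det\big(I+\Lambda(\langle\xi\rangle)\langle\xi\xi^\top/a\rangle\big).\tag{14}$$

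A *statistic* is a function $f=F(\langle\varphi_1\rangle,\dots,\langle\varphi_m\rangle,1/d)$, where each $\varphi_j\in\mathcal P$ and $F$ is smooth near $(\nu\varphi_1,\dots,\nu\varphi_m,0)$. Its *equilibrium value* $\bar f$ is the value of $F$ at that point.

Let $\psi$ list the entries of $\xi$ and $\xi\xi^\top/a$. For $\lambda=(\lambda',\lambda'')$, set

$$E_\lambda(x,p)=E(x,p)+(\lambda'\cdot\xi(x))\,p+\lambda''\cdot\psi(x).$$

By (14), the gradient of $H$ in $(\theta_i,p_i)$ equals $\nabla E_{\lambda(z)}(\theta_i,p_i)$, where $\lambda(z)$ is a vector of statistics. We have $\lambda'=\Lambda\langle\xi p\rangle$, and $\bar\lambda=0$ because $\nu(\xi p)=0$.

A step of (2) therefore applies the same planar map $(x,p)\mapsto(y,p')$ to every coordinate:

$$\begin{aligned}q&=p-\tfrac h2\,\partial_xE_{\lambda_0}(x,q),\\ y&=x+\tfrac h2\big[\partial_pE_{\lambda_0}(x,q)+\partial_pE_{\lambda_1}(y,q)\big],\\ p'&=q-\tfrac h2\,\partial_xE_{\lambda_1}(y,q).\end{aligned}\tag{15}$$

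Here $\lambda_0$ and $\lambda_1$ are the values of $\lambda$ at the two staggered points of the full system.

Expand in $h$ at $h=0$. By induction on the order, the coefficients of $\lambda_0$ and $\lambda_1$ are statistics. The coefficients of $(q,y,p')$ are finite sums of statistics multiplied by functions of $(x,p)$ in $\mathcal P$. Thus, for every statistic $f$, the coefficient $f_j$ of $h^j$ in $f\circ\Phi_h$ is again a statistic.

Take the degree-five Taylor polynomials of $\lambda_0$ and $\lambda_1$, and replace each coefficient by its equilibrium value. The resulting deterministic polynomials are $O(h)$. Inserting them into (15) defines a planar map $\Psi_h$, on any compact set for small $h$. It preserves area, since it is a composition of two symplectic Euler steps.

For $f=\langle\varphi\rangle$ and $1\le j\le5$, this construction gives

$$\bar f_j=\delta_j(\varphi):=\frac1{j!}\int\partial_h^j(\varphi\circ\Psi_h)\big|_{h=0}\,d\nu .$$

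### D.2 Some Average Must Drift

**Lemma 4.** *At least one of the functionals $\delta_1,\dots,\delta_5$ is nonzero. If $\Lambda\equiv0$, or if $a$ is not constant, then at least one of $\delta_1,\delta_2,\delta_3$ is nonzero.*

*Proof.* Suppose that $\delta_1=\dots=\delta_m=0$, where $m\in\{3,5\}$. Testing against compactly supported $\varphi$ and using area preservation gives $E\circ\Psi_h-E=O(h^{m+1})$, locally uniformly.

Write the two Hamiltonians that define $\Psi_h$ as $\frac12ap^2+\zeta_jp+V_j$ for $j=0,1$. Here $\zeta_j=h\eta_j(x)+O(h^2)$ and $V_j=V+O(h)$. In the variables $v=hp$, $w=hq$ and $v'=hp'$, equations (15) become

$$\begin{aligned}w&=v-\tfrac14a'(x)w^2-\tfrac h2\zeta_0'(x)w-\tfrac{h^2}2V_0'(x),\\ y&=x+\tfrac12\big(a(x)+a(y)\big)w+\tfrac h2\big(\zeta_0(x)+\zeta_1(y)\big),\\ v'&=w-\tfrac14a'(y)w^2-\tfrac h2\zeta_1'(y)w-\tfrac{h^2}2V_1'(y).\end{aligned}$$

By the implicit function theorem,

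$$\Delta(x,v,h):=h^2(E\circ\Psi_h-E)=\tfrac12a(y)v'^2-\tfrac12a(x)v^2+h^2\big(V(y)-V(x)\big)$$

is smooth near $v=h=0$. We know that $\Delta(x,hp,h)=O(h^{m+3})$ for every $p$. Hence the Taylor coefficient of $v^ih^j$ in $\Delta$ vanishes whenever $i+j\le m+2$.

*The coefficient of $v^5$.* At $h=0$, the equations above are a unit generalized leapfrog step for $K=\frac12ap^2$. With $v=tp$, this is equivalent to a step of size $t$ from $(x,p)$. By (4), the first shadow correction of $K$ is

$$K_2=\frac{a(4aa''+3a'^2)}{96}\,p^4=\frac{K^2}{24}\Big(4a''+\frac{3a'^2}{a}\Big).$$

By (3), $\Delta(x,tp,0)=-t^5\dot K_2+O(t^6)$, where the dot denotes differentiation along the flow of $K$. So $4a''+3a'^2/a$ equals a constant $c$. Multiplying by $\frac12a^{3/2}a'$ and integrating gives

$$a^{3/2}a'^2=\tfrac c5\,a^{5/2}+c'$$

for another constant $c'$.

A bounded smooth function on $\mathbb R$ approaches its supremum, and also its infimum, along a sequence on which its derivative tends to zero. The right-hand side therefore vanishes at both $\sup a$ and $\inf a$. If these values differed, we would have $c=c'=0$ and hence $a'\equiv0$, a contradiction. So $a$ is constant.

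*The coefficients of $v^3h^2$ and $v^5h^2$.* After a linear rescaling of $x$, we may assume that $a=1$. Then $y=x+v+O(h^2)$, and the coefficient of $h^2$ in $\Delta$ is

$$u(x+v)-u(x)-\frac v2\big(u'(x)+u'(x+v)\big)-\frac{v^2}2\big(\eta_0'(x)+\eta_1'(x+v)\big).$$

Its $v^3$ coefficient is $-u'''/12-\eta_1''/2$, so $\eta_1''=-u'''/6$. If $\Lambda\equiv0$, then $\eta_1=0$ and $u$ is quadratic, which is excluded. Only $m=3$ has been used so far, so the second claim is proved.

If $m=5$, the $v^5$ coefficient also vanishes:

$$0=\Big(\frac1{120}-\frac1{48}\Big)u^{(5)}-\frac{\eta_1^{(4)}}{12}=\Big(-\frac1{80}+\frac1{72}\Big)u^{(5)}=\frac{u^{(5)}}{720}.$$

Thus $u$ is a polynomial. Since $u''$ is bounded, $u$ is quadratic, which is again excluded. ∎

### D.3 Drift Forces Rejection

Let $k$ be the least index with $\delta_k\ne0$, and choose $\varphi_*\in\mathcal P$ with $\delta_k(\varphi_*)\neq0$. By the chain rule, $\bar f_j=0$ for every statistic $f$ and every $1\le j<k$. In each case of the theorem, Lemma 4 gives $(k-1)\gamma<1/2$. Fix $\varepsilon>0$ such that

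$$2\varepsilon<\gamma,\qquad(k-1)\gamma+2\varepsilon<\tfrac12 .$$

**Typical points.** Let $\mathcal T$ be the set on which all coordinates of $z$ are at most $\ell^2$ in absolute value, and $|\langle\varphi\rangle-\nu\varphi|\le\ell d^{-1/2}$ for each $\varphi$ in a finite list. The list contains $\varphi_*$, the functions averaged in (14), and those in the finitely many statistics used below.

Exponential tails and Chebyshev's inequality give $\nu^{\otimes d}(\mathcal T)\to1$. The same holds under $\mu$, for the following reason. Both measures have position marginal $\pi$. With probability tending to one, the position averages in (14) are close to their means, and the positivity condition then bounds the eigenvalues of $G$ above and below. For such $\theta$, the conditional law of $\sqrt d\,\langle\xi p\rangle$ under $\mu$ is a centred Gaussian with bounded covariance. By (14), the density $d\mu/d\nu^{\otimes d}$ is therefore bounded in $\mu$-probability. It follows that $\mu(\mathcal T^c)\to0$.

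Within max-norm distance $d^{-\varepsilon/2}$ of $\mathcal T$, all listed averages are within $o(1)$ of their means. On this neighbourhood, (N2) with unit weights shows that $H$ is regular, as is $d\cdot f$ for each statistic $f$ in use. The proof of Lemma 3 then applies with $\rho$ replaced by $d^{-\varepsilon/2}/4$. Thus a trajectory from $\mathcal T$ is defined and stays in the neighbourhood for time $d^{-\varepsilon}$. Along it,

$$f\circ\Phi_h-f=\sum_{j=1}^kh^jf_j+\tilde O(h^{k+1}).\tag{16}$$

**Accumulation of the drift.** Let $z_0\in\mathcal T$ and $t=nh\le d^{-\varepsilon}$. We claim that, for each statistic $f$ and each fixed integer $i\ge0$,

$$|f(z_n)-\bar f|\lesssim d^{-1/2}+th^{k-1}+t^i,\tag{17}$$

provided that the list defining $\mathcal T$ is long enough.

The case $i=0$ is immediate. Suppose that (17) holds with exponent $i$ for $f_1,\dots,f_k$. Summing (16) over $n$ steps gives

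$$f(z_n)-\bar f=t\,h^{k-1}\bar f_k+\tilde O\big(d^{-1/2}+t^2h^{k-1}+th^k+t^{i+1}\big).\tag{18}$$

This implies (17) with exponent $i+1$. Each level of the induction introduces only finitely many statistics.

Apply (18) to $f=\langle\varphi_*\rangle$ with $i=\lceil1/\varepsilon\rceil$. By the choice of $\varepsilon$, uniformly for $d^{-2\varepsilon}\le t\le d^{-\varepsilon}$,

$$\langle\varphi_*\rangle(z_n)-\nu\varphi_*=t\,h^{k-1}\big(\delta_k(\varphi_*)+o(1)\big).$$

For large $d$, this exceeds $\ell d^{-1/2}$ in absolute value. Hence $z_n\notin\mathcal T$.

**Counting.** Put $n_1=\lceil d^{-2\varepsilon}/h\rceil$ and $n_2=\lfloor d^{-\varepsilon}/h\rfloor$. We have shown that no trajectory visits $\mathcal T$ at two indices whose difference lies in $[n_1,n_2]$. Each block of $n_2$ consecutive indices therefore contains at most $n_1$ visits. Since $L\ge n_2$, the fraction of $n\in\{1,\dots,L\}$ with $z_n\in\mathcal T$ is at most $2n_1/n_2=O(d^{-\varepsilon})$.

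Finally, $\alpha_ne^{-H(z_0)}\le e^{-H(z_n)}$. Injectivity and volume preservation then give $\mathbb E_\mu[\alpha_n1_{\{z_n\notin\mathcal T\}}]\le\mu(\mathcal T^c)$. The acceptance rate is therefore at most $O(d^{-\varepsilon})+\mu(\mathcal T^c)$, which tends to zero. ∎
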